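\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,textwidth=6in,textheight=8.4in,centering]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title[Noisy Restarts of Flow Matching]{Noisy Restarts of Flow Matching:\\
Dimension-Free Return and Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

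\begin{abstract}
A generative model can be probed by adding noise to a training sample and
running the model from the noisy state. For a finite training set, a basic
question is how much noise the exact dynamics tolerate before they stop
returning that sample. We answer this question for flow matching with a
Gaussian source. For each training point and each noise level, the
probability that the flow fails to return lies between $1/2$ and $40$ times
the failure probability of posterior sampling at the same noise level. The
upper factor improves to $2+o(1)$ for small errors. Nothing is assumed about
the dimension or about the number, weights, or separation of the points. The
same quantity controls the entire trajectory: when it is small, the path
stays with high probability within a small multiple of the noise scale of a
straight segment, in any dimension. Exact flow matching therefore satisfies
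an inequality of Cover--Hart type, and the nearest-site contraction describes
it as soon as the nearest site is likely to be the correct one. The proofs
represent each basin as a contracted Gaussian and use Royen's correlation
theorem. The comparison does not extend to classes of points: the exact flow
can permute almost perfectly distinguishable classes in any prescribed way.
\end{abstract}

\maketitle

\section{Introduction}

Generative dynamics remove noise gradually. If the target is a finite
training set and the initial state is a noisy copy of one of its points,
there is a statistical question: can that point still be identified? There
is also a dynamical question: does the trajectory go back to it? For the
reverse diffusion these questions are equivalent, because its endpoint is a
sample from the posterior law. The deterministic flow used in flow matching
\cite{lipman,rectified} and in probability-flow sampling \cite{songsde} has
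the same marginals as that diffusion, but it couples different times
differently. Its endpoint is determined by basins that are in general curved
and nonconvex \cite{pierret}.

Biccari, Huang, Liu, and Zuazua \cite{BHLZ} describe the last stage of this
flow by the contraction toward the nearest point $P_\Y(x)$ of the training
set $\Y\subset\R^d$,
\begin{equation}\label{eq:reference}
 F_s(x)=P_\Y(x)+e^{-s/2}\bigl(x-P_\Y(x)\bigr),\qquad s\ge0.
\end{equation}
They prove that a sufficiently late restart follows $F_s$ for all elapsed
times. The required lateness depends on the training set and on a compact set
of starting states that avoids the Voronoi interfaces. Their experiments
start from training images with unit noise in dimension $784$, and record how
often a learned flow retains the initial nearest site. This suggests the
question studied here. For restarts from noisy data, how late is late enough,
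and can the answer be independent of the dimension and of the geometry?

Our main result gives such an answer. Start from $y_i+\sigma G$, where
$y_i\in\Y$ and $G$ is standard Gaussian. Let $\delta_i$ be the probability
that the exact flow does not end at $y_i$, and let $\eta_i$ be the same
probability for posterior sampling. Theorem~\ref{thm:main}(i) states that
\[
 \tfrac12\eta_i\le\delta_i\le40\,\eta_i
\]
for every weighted finite set, every site, and every $\sigma>0$. Both
probabilities are taken at the same noise level. This matters in high
dimension, where a small relative change of $\sigma$ can move $\eta_i$ from
nearly zero to nearly one.

Part (ii) concerns the path. The segment from $y_i+\sigma G$ to $y_i$ has
length about $\sigma\sqrt d$, whereas the distance of the exact trajectory
from it is of order at most $\sigma\sqrt{\eta_i}$ in probability.
Corollary~\ref{cor:bayes} averages these estimates over the sites. The error
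probability of the nearest-site rule then bounds, up to universal factors,
the error of the flow, its failure to retain the nearest site, and its
deviation from \eqref{eq:reference}. This probability can be estimated from
nearest-neighbor queries without solving a differential equation.

One might expect a comparison of this kind for any labeling of the data.
Theorem~\ref{thm:classes} shows that it fails for classes containing many
sites. The class can be identifiable with probability $1-\eps$ while the flow
changes it, according to a prescribed permutation, with probability $1-\eps$.
What distinguishes a single site is that its posterior probability is
log-concave in the state.

\step{Relation to earlier analysis.}
Late-time capture by a training point is proved in
\cite{wan,baptista,pierret}, and approximation of the remaining path in
\cite[Theorem~3.1(ii)]{BHLZ}. Those results treat prescribed starting states,
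with thresholds that depend on the configuration. The estimates here treat
random starting states and hold at every noise level with universal
constants. Collapse onto training points and commitment to classes have been
analyzed through the posterior law and the reverse diffusion
\cite{biroli,lichen}, as has repeated noising and denoising of a training
point \cite{verma}. Bozorgnia \cite{bozorgnia} proves that a confident
posterior persists along the reverse diffusion. For the deterministic flow,
he shows that the basins carry the prescribed masses and studies their shape
for two and three atoms. The martingale property behind the stochastic
results is not available for the flow; see also \cite{khilar}. The form of
Corollary~\ref{cor:bayes} is modeled on the classical comparison of Cover and
Hart \cite{coverhart}.

The proofs use several known ideas. Obtaining a contraction from convexity
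along a heat flow is the method of Kim and Milman \cite{kimmilman}; see also
\cite{MS}. We apply it to one basin, starting from zero noise. The
representation of a contracted Gaussian as an average of two Gaussians is due
to A.~Song \cite{asong}. The trajectory estimate uses the monotone form of
Royen's theorem \cite{royen}. The construction for classes rotates a subspace
by successive projections, as in the quantum Zeno effect \cite{AV}. Related
rotations appear as holonomy in Gaussian transport \cite{AG}.

\step{Organization of the paper.}
Section~\ref{sec:setting} defines the dynamics and introduces Gaussian
coordinates on a basin. Section~\ref{sec:results} states the return and
trajectory estimates, and Section~\ref{sec:classes} treats classes. The
proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:examples} tests the
constants on two examples, and Section~\ref{sec:conclusion} concludes.

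\section{Exact dynamics and noisy restarts}\label{sec:setting}

Let $\Y=\{y_1,\dots,y_N\}\subset\R^d$ consist of $N\ge2$ distinct sites, and
let $\mu$ give mass $p_i>0$ to $y_i$, with $\sum_ip_i=1$. Throughout,
$D\sim\mu$ and $G\sim\gamma_d=\mathcal N(0,I_d)$ are independent. We write
$\Phi$ and $\varphi$ for the standard normal distribution function and
density, and $L=\Delta-g\cdot\nabla$ for the Ornstein--Uhlenbeck operator in
the variable $g\in\R^d$.

\subsection{The exact flow}
Let $u_\sigma$ be the density of $D+\sigma G$. The posterior weights and the
posterior mean are
\[
 w_i^\sigma(x)=\frac{p_ie^{-|x-y_i|^2/(2\sigma^2)}}
                    {\sum_jp_je^{-|x-y_j|^2/(2\sigma^2)}},
 \qquad \bar y_\sigma(x)=\sum_iw_i^\sigma(x)\,y_i.
\]
Fix a restart noise $\sigma>0$ and put $\sigma_s=\sigma e^{-s/2}$. In
logarithmic time, the probability flow is
\begin{equation}\label{eq:flow}
 \dot Z_s=\tfrac12\bigl(\bar y_{\sigma_s}(Z_s)-Z_s\bigr),
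 \qquad Z_0=x,\qquad s\ge0.
\end{equation}
Its field is globally Lipschitz on bounded time intervals, and it transports
$u_\sigma$ to $u_{\sigma_s}$. With $t=1/(1+\sigma_s)$, the curve $tZ_s$ is an
exact flow-matching trajectory for the interpolation $(1-t)G+tD$; see
\cite{wan} and \cite[Proposition~2.2]{BHLZ}. The two descriptions have the
same endpoints, and we work with \eqref{eq:flow}. We denote the endpoint by
$T_\sigma(x)=\lim_{s\to\infty}Z_s$. Proposition~\ref{prop:coordinates} below
includes the known fact that it exists and belongs to $\Y$ for almost every
$x$.

\subsection{Return probabilities}
The errors of the flow and of posterior sampling at the site $y_i$ are
\[
 \delta_i(\sigma)=\Prob\bigl(T_\sigma(y_i+\sigma G)\ne y_i\bigr),
 \qquad
 \eta_i(\sigma)=1-\E\,w_i^\sigma(y_i+\sigma G).
\]
For $X=D+\sigma G$, the least error probability of any estimator of $D$ from
$X$ is the Bayes error $R_*(\sigma)=1-\E\max_iw_i^\sigma(X)$. For equal
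weights it is attained by $P_\Y(X)$. Since
$1-\sum_iw_i^2\le1-\max_iw_i^2\le2(1-\max_iw_i)$,
\begin{equation}\label{eq:posterior-bayes}
 \sum_ip_i\eta_i(\sigma)=1-\E\sum_iw_i^\sigma(X)^2\le2R_*(\sigma).
\end{equation}

\subsection{Gaussian coordinates on a basin}
Fix a site $y_i$ and write $Z_s=y_i+\sigma_sg_s$. In these coordinates,
straight contraction toward $y_i$ corresponds to a constant $g_s$. Define
\begin{equation}\label{eq:potential}
 V_s(g)=-\log w_i^{\sigma_s}(y_i+\sigma_sg)
 =\log\sum_j\frac{p_j}{p_i}\exp\left(
 \frac{\langle g,y_j-y_i\rangle}{\sigma_s}
 -\frac{|y_j-y_i|^2}{2\sigma_s^2}\right).
\end{equation}
This function is nonnegative and convex. Direct differentiation gives
\begin{equation}\label{eq:g-flow}
 \dot g_s=\tfrac12\nabla V_s(g_s),\qquad
 \partial_se^{V_s}=-\tfrac12Le^{V_s}.
\end{equation}

\begin{proposition}[A basin carries a contracted Gaussian]
\label{prop:coordinates}
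There are injective, $1$-Lipschitz, $C^1$ maps $\Theta_s:\R^d\to\R^d$,
$s\ge0$, such that $s\mapsto\Theta_s(g)$ solves the first equation in
\eqref{eq:g-flow} and tends to $g$ as $s\to\infty$. The sets
$U_s=\Theta_s(\R^d)$ are open, and
\begin{equation}\label{eq:basin-law}
 m_s:=(\Theta_s)_\#\gamma_d=\one_{U_s}e^{V_s}\gamma_d.
\end{equation}
Up to a null set, $y_i+\sigma_sU_s$ is the basin $\{T_{\sigma_s}=y_i\}$, and
the $N$ basins cover $\R^d$.
\end{proposition}

The proof is given in Section~\ref{sec:proof-coordinates}.

\section{Dimension-free return and contraction}\label{sec:results}

The error $\eta_i$ is an explicit Gaussian integral at a single time. The
following theorem shows that it determines, up to universal factors, both the
probability of a wrong endpoint and the truncated deviation of the whole
path.

\begin{theorem}[Noisy restarts of flow matching]\label{thm:main}
There is a universal constant $C$ such that the following holds for every
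dimension, every finitely supported $\mu$, every site $y_i$, and every
$\sigma>0$. Write $\delta_i=\delta_i(\sigma)$ and $\eta_i=\eta_i(\sigma)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Return to the site.} One has
\begin{equation}\label{eq:return}
 \tfrac12\eta_i\le\delta_i\le40\,\eta_i.
\end{equation}
If $\eta_i\le1/40$, then also
\begin{equation}\label{eq:return-small}
 \delta_i\le20\,\eta_i,\qquad
 \delta_i\le\Bigl(2+C\sqrt{\eta_i\log(1/\eta_i)}\Bigr)\eta_i.
\end{equation}
\item \textbf{Contraction for all elapsed times.} The solution of
\eqref{eq:flow} with $Z_0=y_i+\sigma G$ satisfies
\begin{equation}\label{eq:path}
 \tfrac12\eta_i\le
 \E\left[1\wedge\sup_{s\ge0}
 \frac{|Z_s-y_i-\sigma_sG|^2}{\sigma_s^2(1+s)^2}\right]\le C\eta_i.
\end{equation}
\end{enumerate}
\end{theorem}

The norm in \eqref{eq:path} is the Euclidean norm on $\R^d$, with no
normalization by the dimension. The theorem applies to each site separately,
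so an identifiable point is returned even if the other points cannot be told
apart. Averaging over the sites gives the comparison with the Bayes rule and
with the reference paths \eqref{eq:reference}.

\begin{corollary}[Bayes error, retention, and reference paths]
\label{cor:bayes}
Let $Z_0=X=D+\sigma G$. Then
\begin{equation}\label{eq:cover-hart}
 R_*(\sigma)\le\Prob\bigl(T_\sigma(X)\ne D\bigr)\le80\,R_*(\sigma).
\end{equation}
For equal weights, $\Prob(T_\sigma(X)\ne P_\Y(X))\le81R_*(\sigma)$ and, with
a universal constant $C$,
\begin{equation}\label{eq:reference-bound}
 \E\left[1\wedge\sup_{s\ge0}
 \frac{|Z_s-F_s(X)|^2}{\sigma_s^2(1+s)^2}\right]\le CR_*(\sigma).
\end{equation}
\end{corollary}

Since $\sigma_s(1+s)\le2\sigma$, Markov's inequality turns
\eqref{eq:reference-bound} into
\[
 \Prob\Bigl(\sup_{s\ge0}|Z_s-F_s(X)|>2r\sigma\Bigr)
 \le CR_*(\sigma)/r^2,\qquad0<r\le1.
\]

\begin{remark}[Large training sets]
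Along any sequence of data sets and noise levels, \eqref{eq:cover-hart} shows
that the error of the flow tends to zero exactly when the Bayes error does,
and at the same order. In the language of coding, exact flow matching decodes
every code for the Gaussian channel with the optimal error exponent of that
code. For example, take $N=\lfloor e^{\alpha d}\rfloor$ independent standard
Gaussian sites. The random coding theorem \cite{shannon} gives $\E R_*\to0$
as $d\to\infty$ whenever $\alpha<\frac12\log(1+\sigma^{-2})$, which is the
collapse regime of \cite{biroli}. Throughout this regime, the deterministic
trajectory stays within $o(\sigma)$ of \eqref{eq:reference} with probability
tending to one.
\end{remark}

\section{From sites to classes}\label{sec:classes}

Suppose that the sites carry labels. The calculation in
\eqref{eq:posterior-bayes} applies to the posterior law of the label, so
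posterior sampling changes the label with probability at most twice its Bayes
error. No dimension-free statement of this kind holds for the flow.

\begin{theorem}[Permutation of distinguishable classes]\label{thm:classes}
Let $\pi$ be a permutation of $\{1,\dots,k\}$, and let $\eps,\sigma>0$. There
are a dimension $d$, an equally weighted finite set $\Y\subset\R^d$, and a
labeling $c:\Y\to\{1,\dots,k\}$ such that $X=D+\sigma G$ satisfies
\[
 \Prob\bigl(c(D)=l,\ c(T_\sigma(X))=\pi(l)\bigr)\ge\frac{1-\eps}{k},
 \qquad l=1,\dots,k.
\]
\end{theorem}

For these data, $\pi^{-1}(c(T_\sigma(X)))$ estimates the original label with
error at most $\eps$. Posterior sampling therefore preserves the label with
probability at least $1-2\eps$. If $\pi$ has no fixed point, the flow
preserves it with probability at most $\eps$. In particular,
Theorem~\ref{thm:main} cannot be deduced from a comparison valid for all
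labelings. The proof gives no quantitative bound on $d$ or $N$.

\section{Proofs of the analytical results}\label{sec:proofs}

We first construct the Gaussian coordinates, then prove the return and
trajectory estimates, and finally construct the permuted classes. Three known
Gaussian results are used.

\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{G1} \emph{Isoperimetry} \cite{borell}. If $f:\R^d\to\R$ is
$1$-Lipschitz and $\Prob(f(G)\le v)\ge\Phi(b)$, then
$\Prob(f(G)\le v+x)\ge\Phi(b+x)$ for all $x\ge0$.

\item\label{G2} \emph{Two-Gaussian representation}
\cite[Lemma~2.4]{asong}. If $\Theta:\R^d\to\R^d$ is $1$-Lipschitz, then
$\Theta(G)-\E\Theta(G)$ has the law of $(G_++G_-)/2$ for some coupling of two
standard Gaussian vectors $G_\pm$.

\item\label{G3} \emph{Royen's monotonicity} \cite{royen}; see
\cite[Section~2]{LM} and \cite[Section~3.3]{milman}. Let $(\xi,\xi')$ be a
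centered Gaussian vector. For $\tau\in[0,1]$, obtain $(\xi_\tau,\xi'_\tau)$
by multiplying the off-diagonal blocks of its covariance by $\tau$. If $A$
and $B$ are closed, convex, and symmetric about the origin, then
$\Prob(\xi_\tau\in A,\ \xi'_\tau\in B)$ is nondecreasing in $\tau$.
\end{enumerate}

\subsection{Gaussian coordinates}\label{sec:proof-coordinates}

\begin{proof}[Proof of Proposition~\ref{prop:coordinates}]
\leavevmode
\step{Step 1: Solving from zero noise.}
With $\rho=\sigma_s$ as the time variable, the first equation in
\eqref{eq:g-flow} reads
\[
 \frac{\mathrm dg}{\mathrm d\rho}=-\frac1\rho\nabla V_s(g)
 =-\frac1{\rho^2}\sum_{j\ne i}w_j^\rho(y_i+\rho g)\,(y_j-y_i).
\]
Each weight on the right is at most the $j$th summand in
\eqref{eq:potential}. Hence this field, its derivative in $g$, and $V_s$
itself tend to zero locally uniformly as $\rho\to0$. Extended by zero, the
field is continuous on $[0,\sigma]\times\R^d$ together with its derivative in
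$g$. Let $\Theta_s(g)$ be the value at $\rho=\sigma_s$ of the solution that
starts from $g$ at $\rho=0$.

Since $\nabla V_s$ is monotone, the distance between two solutions is
nonincreasing in $\rho$. Monotonicity also bounds the growth rate of $|g|$ by
the bounded function $\rho^{-1}|\nabla V_s(0)|$, so solutions exist on all of
$[0,\sigma]$. Thus $\Theta_s$ is $1$-Lipschitz. As a flow map, it is a $C^1$
diffeomorphism onto its open image.

\step{Step 2: The transported measure.}
The second identity in \eqref{eq:g-flow} is the continuity equation
\[
 \partial_s(e^{V_s}\gamma_d)
 +\nabla\cdot\bigl(\tfrac12\nabla V_s\,e^{V_s}\gamma_d\bigr)=0.
\]
By Liouville's formula,
$(e^{V_s}\gamma_d)(\Theta_s(g))\det\nabla\Theta_s(g)$ is independent of $s$.
Its limit as $s\to\infty$ is $\gamma_d(g)$, which proves
\eqref{eq:basin-law}.

Trajectories through $y_i+\sigma_sU_s$ at time $s$ converge to $y_i$. Since
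\[
 \sigma_s^d\,u_{\sigma_s}(y_i+\sigma_sg)=p_ie^{V_s(g)}\gamma_d(g),
\]
this set has $u_{\sigma_s}$-mass $p_i$. The sets obtained from different
sites are disjoint and their masses sum to one. As $u_{\sigma_s}>0$, their
union has a null complement.
\end{proof}

\subsection{The return probability}
In this subsection and the next, the site is fixed. We write
$\delta(s)=\delta_i(\sigma_s)$, $\eta(s)=\eta_i(\sigma_s)$, and
$h_s=1-e^{-V_s}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\leavevmode
\step{Step 1: Two averages of the same function.}
Proposition~\ref{prop:coordinates} gives
$1-\delta(s)=\gamma_d(U_s)=\int e^{-V_s}\dd m_s$. Therefore
\begin{equation}\label{eq:two-averages}
 \delta(s)=\int h_s\dd m_s=\E\,h_s(\Theta_s(G)),\qquad
 \eta(s)=\E\,h_s(G).
\end{equation}
By bounded convergence, both functions are continuous and vanish as
$s\to\infty$. Since $m_s\ge\one_{U_s}\gamma_d$,
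\begin{equation}\label{eq:tv}
 |m_s(A)-\gamma_d(A)|\le\delta(s)\qquad\text{for every Borel set }A.
\end{equation}
From \eqref{eq:g-flow} and Gaussian integration by parts,
\begin{equation}\label{eq:dissipation}
 \eta'(s)=-\frac12\int e^{-2V_s}Le^{V_s}\dd\gamma_d
 =-\int e^{-V_s}|\nabla V_s|^2\dd\gamma_d\le0.
\end{equation}
The integrands have at most linear growth, locally uniformly in $s$, which
justifies this calculation. Finally, Cauchy--Schwarz gives
\[
 (1-\delta(s))^2
 \le\int_{U_s}e^{V_s}\dd\gamma_d\int_{U_s}e^{-V_s}\dd\gamma_d\le1-\eta(s),
\]
and the lower bound in \eqref{eq:return} follows.

\step{Step 2: Comparison with a translated Gaussian.}
Let $a_s$ be the mean of $m_s$. The function $h_s$ is nonnegative and has
convex sublevel sets, so
\[
 h_s\bigl((x+x')/2\bigr)\le\max\{h_s(x),h_s(x')\}\le h_s(x)+h_s(x').
\]
Applying \ref{G2} to $\Theta_s$ in \eqref{eq:two-averages}, we obtain
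\begin{equation}\label{eq:key}
 \delta(s)\le2\,\E\,h_s(a_s+G).
\end{equation}
The law of $a_s+G$ has density $\exp(\langle a_s,g\rangle-|a_s|^2/2)$ with
respect to $\gamma_d$. Among functions with values in $[0,1]$ and a given
Gaussian mean, the integral against this density is maximized by the
indicator of a half-space. The density also has mean one and variance
$e^{|a_s|^2}-1$, and $\E h_s(G)^2\le\eta(s)$. These two observations and
\eqref{eq:key} give, respectively,
\begin{align}
 \delta(s)&\le2\Phi\bigl(\Phi^{-1}(\eta(s))+|a_s|\bigr),\label{eq:shift1}\\
 \delta(s)&\le2\eta(s)+2\sqrt{\eta(s)\bigl(e^{|a_s|^2}-1\bigr)}.
 \label{eq:shift2}
\end{align}

\step{Step 3: The size of the translation.}
Put $\mathcal I=\varphi\circ\Phi^{-1}$. We claim that
\begin{equation}\label{eq:mean}
 |a_s|\le\mathcal I(\delta(s))+\tfrac85\delta(s)\le\tfrac35
 \qquad\text{whenever }\delta(s)\le\tfrac15.
\end{equation}
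Write $\delta=\delta(s)$ and $b=\Phi^{-1}(\frac12+\delta)$. For a unit vector
$e$, let $\xi=\langle\Theta_s(G),e\rangle$, a $1$-Lipschitz function of $G$.
By \eqref{eq:tv}, $\Prob(\xi\le0)\ge\Phi(-b)$. For $x\ge0$, \ref{G1} and
\eqref{eq:tv} give
\[
 \Prob(\xi>x)\le\Phi(b-x),\qquad\Prob(\xi<-x)\ge(\Phi(-x)-\delta)_+.
\]
The integrals of the right-hand sides over $x\ge0$ are
$\varphi(0)+\int_0^b\Phi$ and $\varphi(0)-\mathcal I(\delta)$. Hence
\[
 \E\xi\le\mathcal I(\delta)+\int_0^b\Phi(x)\dd x
 =\mathcal I(\delta)+\int_{1/2}^{1/2+\delta}\frac{v}{\mathcal I(v)}\dd v.
\]
The last integral is a convex function of $\delta$ that vanishes at zero. It
equals $b\Phi(b)+\varphi(b)-\varphi(0)$, which is $0.3158\ldots$ at
$\delta=1/5$. It is therefore at most $8\delta/5$ on $[0,1/5]$. Since
$\mathcal I$ increases on this interval and $\mathcal I(1/5)=0.27996\ldots$,
the claim follows.

\step{Step 4: Continuation from zero noise.}
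If $\eta(0)>1/40$, the upper bound in \eqref{eq:return} is trivial. Assume
that $\eta(0)\le1/40$. By \eqref{eq:dissipation},
$\Phi^{-1}(\eta(s))\le\Phi^{-1}(1/40)<-1.95$ for all $s\ge0$. If
$\delta(s)=1/5$ for some $s$, then \eqref{eq:shift1} and \eqref{eq:mean} would
give
\[
 \tfrac15\le2\Phi(-1.35)<0.18.
\]
Thus $\delta$ never takes the value $1/5$. It is continuous and vanishes at
infinity, so $\delta(s)<1/5$ and \eqref{eq:mean} holds for every $s\ge0$.

The identity $\mathcal I(\delta)=\int_{-\Phi^{-1}(\delta)}^\infty
x\varphi(x)\dd x$ and Cauchy--Schwarz give $\mathcal I(\delta)\le\sqrt\delta$.
Hence $|a_s|^2\le3\delta(s)$. Since $|a_s|^2\le0.36$, we also have
$e^{|a_s|^2}-1\le\frac43|a_s|^2\le4\delta(s)$. Now \eqref{eq:shift2} gives
$\delta\le2\eta+4\sqrt{\eta\delta}$, and therefore
\begin{equation}\label{eq:twenty}
 \delta(s)\le(2+\sqrt6)^2\eta(s)\le20\,\eta(s),\qquad s\ge0.
\end{equation}
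This proves \eqref{eq:return} and the first bound in \eqref{eq:return-small}.
The standard estimate $\mathcal I(\delta)\le\delta\sqrt{2\log(1/\delta)}$ and
the bounds $\eta_i/2\le\delta_i\le20\eta_i$ then give
$|a_0|\le C\eta_i\sqrt{\log(1/\eta_i)}$. Substitution in \eqref{eq:shift2}
proves the second bound.
\end{proof}

\subsection{The trajectory estimate and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If the supremum in \eqref{eq:path} is finite, then $Z_s\to y_i$. The
expectation is therefore at least $\delta_i\ge\eta_i/2$. For the upper bound
we may assume that $\eta_i\le1/100$. Consider the closed convex sets
\[
 K_s=\{g:V_s(g)\le\log2\},\qquad K=\bigcap_{s\ge0}K_s.
\]
A vector $g$ belongs to $K$ if the posterior weight of $y_i$ is at least
$1/2$ along the whole straight path $y_i+\sigma_sg$.

\step{Step 1: A maximal inequality along straight paths.}
We show that
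\begin{equation}\label{eq:maximal}
 \gamma_d(K)\ge1-4\eta_i.
\end{equation}
Let $W$ be a standard Brownian motion in $\R^d$ and put
$O_s=e^{-s/2}W_{e^s}$. By \eqref{eq:potential}, $e^{V_s(O_s)}$ is a positive
combination of exponential martingales. As $x\mapsto1-1/x$ is concave,
$h_s(O_s)$ is a nonnegative supermartingale with initial mean $\eta_i$. It
exceeds $1/2$ with probability at most $2\eta_i$. The same holds for $-O$, so
the symmetric convex sets $K_s'=K_s\cap(-K_s)$ satisfy
\[
 \Prob(O_s\in K_s'\text{ for all }s\ge0)\ge1-4\eta_i.
\]

Fix $0\le s_1<\dots<s_n$. For $\tau_1,\dots,\tau_{n-1}\in[0,1]$, let
$\xi_1,\dots,\xi_n$ be the Gaussian Markov chain with marginals $\gamma_d$
and
\[
 \operatorname{Cov}(\xi_j,\xi_l)=\tau_j\cdots\tau_{l-1}I_d,\qquad j<l.
\]
The parameter $\tau_j$ multiplies the cross-covariance of
$(\xi_1,\dots,\xi_j)$ and $(\xi_{j+1},\dots,\xi_n)$, and does not affect the
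law of either block. By \ref{G3}, the probability that $\xi_j\in K_{s_j}'$
for all $j$ is nondecreasing in each parameter. The choice
$\tau_j=e^{-(s_{j+1}-s_j)/2}$ gives $(O_{s_1},\dots,O_{s_n})$, and the choice
$\tau_j=1$ gives $(G,\dots,G)$. Hence
$\gamma_d(\bigcap_jK_{s_j}')\ge1-4\eta_i$. Exhausting the rational times and
using the continuity of $V_s$ in $s$ proves \eqref{eq:maximal}.

\step{Step 2: The energy spent inside $K_s$.}
Put $g_s=\Theta_s(G)$ and
\[
 \mathcal E=\int_0^\infty|\dot g_s|^2\,\one_{K_s}(g_s)\dd s.
\]
On $K_s$ one has $e^{V_s}\le4e^{-V_s}$. Equations \eqref{eq:g-flow},
\eqref{eq:basin-law}, and \eqref{eq:dissipation} give
\begin{equation}\label{eq:energy}
 \E\mathcal E
 \le\frac14\int_0^\infty\!\!\int_{K_s}|\nabla V_s|^2e^{V_s}\dd\gamma_d\dd s
 \le-\int_0^\infty\eta'(s)\dd s=\eta_i.
\end{equation}

\step{Step 3: The motion outside $K_s$.}
Fix $S\ge1$ and let $\Delta_S=\max_{0\le s\le S}|g_s-g_S|$. By \eqref{eq:tv},
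\eqref{eq:twenty}, and \eqref{eq:maximal},
\begin{equation}\label{eq:anchor}
 \Prob(g_S\notin K)\le4\eta_i+\delta(S)\le24\eta_i.
\end{equation}
Suppose that $g_S\in K$. At any time with $g_s\notin K_s$, convexity gives
\[
 \frac{\mathrm d}{\mathrm ds}|g_s-g_S|^2
 =\langle\nabla V_s(g_s),g_s-g_S\rangle\ge V_s(g_s)-V_s(g_S)>0.
\]
Thus the distance to $g_S$ can decrease only while $g_s\in K_s$. Since it
vanishes at time $S$,
\begin{equation}\label{eq:oscillation}
 \Delta_S\le\int_0^S|\dot g_s|\,\one_{K_s}(g_s)\dd s\le\sqrt{S\mathcal E}
 \qquad\text{on }\{g_S\in K\}.
\end{equation}

\step{Step 4: All elapsed times.}
From \eqref{eq:energy}--\eqref{eq:oscillation},
$\E[\Delta_S^2\wedge S]\le25S\eta_i$. In particular,
$\Prob(\Delta_S>\sqrt S)\le25\eta_i\le1/4$. The variable $\Delta_S$ is a
$2$-Lipschitz function of $G$, and $\Phi(-b-x)\le\Phi(-b)e^{-x^2/2}$ for
$b,x\ge0$. Hence \ref{G1} yields
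\[
 \Prob(\Delta_S>\sqrt S+2x)\le25\eta_ie^{-x^2/2},\qquad
 \E(\Delta_S-\sqrt S)_+^2\le200\eta_i.
\]
It follows that $\E\Delta_S^2\le450S\eta_i$. If $2^n\le1+s\le2^{n+1}$, then
$|g_s-g_0|\le2\Delta_{2^{n+1}}$. Summing over $n\ge0$ gives
\[
 \E\sup_{s\ge0}\frac{|g_s-g_0|^2}{(1+s)^2}
 \le\sum_{n\ge0}4^{1-n}\,\E\Delta_{2^{n+1}}^2\le7200\,\eta_i.
\]
Here $g_0$ has law $m_0$, whereas the rescaled initial state in
\eqref{eq:path} has law $\gamma_d$. On $U_0$ we have $\gamma_d\le m_0$, and
the complement of $U_0$ has Gaussian mass $\delta_i$. The expectation in
\eqref{eq:path} is therefore at most $7200\eta_i+\delta_i\le7220\eta_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
The lower bound in \eqref{eq:cover-hart} is the optimality of the Bayes rule.
The upper bound follows by averaging \eqref{eq:return} and using
\eqref{eq:posterior-bayes}. For equal weights, $P_\Y(X)=D$ outside an event
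of probability $R_*(\sigma)$, which gives the retention bound. When
$P_\Y(X)=D$, one has $F_s(X)=D+\sigma_sG$. Averaging \eqref{eq:path} then
proves \eqref{eq:reference-bound}.
\end{proof}

\subsection{Permuting the classes}

We first realize the permutation in a linear Gaussian model where noise is
added along one direction at a time. Sums of Hermite polynomials then
reproduce this model under isotropic noise in high dimension.

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
By scaling the data, it suffices to treat $\sigma^2=e^2-1$. Let $\kappa>0$ be
small, depending only on $k$ and $\eps$.

\step{Step 1: A rotation from projections.}
Choose $\Omega\in SO(k+1)$ with $\Omega e_l=e_{\pi(l)}$ for $l\le k$.
Rotations in the planes $\operatorname{span}(e_l,e_{k+1})$ generate $SO(k+1)$.
By subdividing a fixed factorization, we can write $\Omega=B_1\cdots B_r$ for
arbitrarily large $r$, where each $B_j$ is such a rotation through an angle
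$O(1/r)$. Let $n_j=B_1\cdots B_je_{k+1}$, $\Pi_j=I-n_jn_j^\top$, and
$\Pi=I-e_{k+1}e_{k+1}^\top$. Since $\Pi B_j^\top\Pi=\Pi+O(r^{-2})$,
\[
 \Pi_r\cdots\Pi_1\Pi
 =\Omega\,\Pi B_r^\top\Pi\cdots\Pi B_1^\top\Pi=\Omega\Pi+O(1/r).
\]
Fix $r\ge k+1$ so large that
$\langle e_{\pi(l)},\Pi_r\cdots\Pi_1e_l\rangle>1-\kappa$ for all $l\le k$,
and regard $\R^{k+1}$ as a subspace of $\R^r$.

\step{Step 2: A linear flow.}
Take $v_1,\dots,v_r\in\R^r$ and a coordinatewise nondecreasing Lipschitz path
$\theta(t)$ from $0$ to $(1,\dots,1)$. Define
\begin{equation}\label{eq:linear}
 \Sigma_t=\sum_j\theta_j(t)v_jv_j^\top,\qquad
 \dot M_t=\tfrac12\dot\Sigma_t(I+\Sigma_t)^{-1}M_t,\qquad M_0=I.
\end{equation}
The matrices $M_tM_t^\top$ and $I+\Sigma_t$ solve the same linear equation
with the same initial value, so they are equal. Let $M$ be the final value of
$M_t$, which does not depend on the parametrization of the path. We arrange
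that
\begin{equation}\label{eq:twist}
 \langle e_{\pi(l)},M^{-1}e_l\rangle>1-\kappa,\qquad l=1,\dots,k.
\end{equation}

First let $\theta$ be the staircase that raises the coordinates from zero to
one in order. For $\beta>0$, set
\[
 \Xi_j=I+(\sqrt{1+\beta}-1)n_jn_j^\top,\qquad
 v_j=\sqrt\beta\,\Xi_1\cdots\Xi_{j-1}n_j.
\]
Substitution in \eqref{eq:linear} shows that, on the $j$th edge,
\[
 M_t=\Xi_1\cdots\Xi_{j-1}
 \Bigl(I+\bigl(\sqrt{1+\beta\theta_j(t)}-1\bigr)n_jn_j^\top\Bigr).
\]
Thus $M^{-1}=\Xi_r^{-1}\cdots\Xi_1^{-1}\to\Pi_r\cdots\Pi_1$ as
$\beta\to\infty$, and \eqref{eq:twist} holds for a large fixed $\beta$. By
continuity, we may perturb the $v_j$ to a basis of $\R^r$ while keeping
\eqref{eq:twist}.

Next replace the staircase by
\[
 \theta_j(t)=\frac{e^{2\lambda_jt}-1}{e^{2\lambda_j}-1},\qquad
 \lambda_j=q^{2j},\qquad0\le t\le1,
\]
where $q$ is an even integer. At time $1-q^{-2j-1}$, the first $j$
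coordinates tend to one and the others tend to zero as $q\to\infty$.
Parametrize the path by $\sum_j\theta_j\in[0,r]$. Its coordinate derivatives
are then nonnegative and sum to one, and the integral of the $j$th derivative
over $[j-1,j]$ tends to one. The derivatives therefore converge in $L^1$ to
those of the staircase, and so do the coefficients in \eqref{eq:linear}. Fix
$q$ so large that \eqref{eq:twist} still holds.

Let $\xi\sim\gamma_r$ and $\zeta\sim\mathcal N(0,\Sigma_1)$ be independent,
and put $\hat\xi=M^{-1}(\xi+\zeta)$. Then $\hat\xi\sim\gamma_r$, and
\eqref{eq:twist} gives $\E|\hat\xi_{\pi(l)}-\xi_l|^2<2\kappa$. Let
$\mathcal C_l\subset\R^r$ be the open set where the $l$th coordinate is
strictly largest among the first $k$. For sufficiently small
$\kappa=\kappa(k,\eps)$,
\begin{equation}\label{eq:gaussian-permutation}
 \Prob\bigl(\xi\in\mathcal C_l,\ \hat\xi\in\mathcal C_{\pi(l)}\bigr)
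 >\frac{1-\eps}k,\qquad l=1,\dots,k.
\end{equation}

\step{Step 3: Ornstein--Uhlenbeck form.}
Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $A$ be the invertible
matrix with columns $v_j/\sqrt{e^{2\lambda_j}-1}$. Let $S_t$ be the diffusion
with generator $\sum_j\lambda_j(\partial_j^2-z_j\partial_j)$ and initial
state $S_0=A^{-1}\xi$. Its semigroup $Q_t$ is symmetric in $L^2(\gamma_r)$.
The vector $Ae^{t\Lambda}S_t$ is $\xi$ plus independent Gaussian noise with
covariance $A(e^{2t\Lambda}-I)A^\top=\Sigma_t$.

Write the law of $S_0$ as $\psi\gamma_r$, so that $S_t$ has law
$(Q_t\psi)\gamma_r$. The field
\begin{equation}\label{eq:linear-field}
 b_t(z)=-\Lambda\nabla\log Q_t\psi(z)
 =\Lambda\bigl(\operatorname{Cov}(S_t)^{-1}-I\bigr)z
\end{equation}
is linear. The substitution $x=Ae^{t\Lambda}z$ turns $\dot z=b_t(z)$ into
$\dot x=\frac12\dot\Sigma_t(I+\Sigma_t)^{-1}x$. The time-one map of $b_t$ is
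therefore $J=e^{-\Lambda}A^{-1}MA$, and
\begin{equation}\label{eq:pair}
 (AS_0,AJ^{-1}S_1)\text{ has the law of }(\xi,\hat\xi).
\end{equation}

\step{Step 4: Realization with isotropic noise.}
Equation \eqref{eq:flow} makes sense for any compactly supported data law,
with $\bar y_\sigma$ its posterior mean, and transports its noisy marginals.
For $Z_0=D+\sigma G$, Jensen's inequality gives
$\E|\dot Z_s|\le\frac12\sigma_s\sqrt d$. The endpoint thus exists almost
surely, and
\begin{equation}\label{eq:tail}
 \E|Z_s-T_\sigma(Z_0)|\le\sigma_s\sqrt d.
\end{equation}

Let $\mathrm{He}_\lambda$ be the Hermite polynomial of degree $\lambda$,
normalized in $L^2(\gamma_1)$. Define $H:\R^d\to\R^r$ by
\[
 H_j(x)=d^{-1/2}\sum_{a=1}^d\mathrm{He}_{\lambda_j}(x_a).
\]
Then $LH_j=-\lambda_jH_j$, and the $L^2(\gamma_d)$ norms of $H$ and of its
Jacobian $\nabla H$ do not depend on $d$. The matrix
$\Gamma=\nabla H\nabla H^\top$ is an average of $d$ independent terms with
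mean $\Lambda$, so $\|\Gamma-\Lambda\|_{L^2(\gamma_d)}=O(d^{-1/2})$.

Choose $\chi\in C_c^\infty(\R^r;[0,1])$ equal to one near the origin, and put
$\psi_n(z)=\chi(z/n)\psi(z)$. Set
\[
 f_t=e^{tL}(\psi_n\circ H),\qquad\tilde f_t=(Q_t\psi_n)\circ H,\qquad
 \mathcal Z=\int f_0\dd\gamma_d.
\]
By the central limit theorem, $\mathcal Z\to\int\psi_n\dd\gamma_r>0$ as
$d\to\infty$. We take $\mathcal Z^{-1}f_0\gamma_d$ as the data law. It has
compact support, because $\lambda_1$ is even and hence $H_1(x)\to\infty$ as
$|x|\to\infty$.

The chain rule gives
\[
 (\partial_t-L)(f_t-\tilde f_t)
 =\operatorname{tr}\bigl[(\Gamma-\Lambda)(\nabla^2Q_t\psi_n)\circ H\bigr],
 \qquad f_0=\tilde f_0.
\]
For fixed $n$, the Hessian of $Q_t\psi_n$ is bounded uniformly in $t$.
Testing this equation with $f_t-\tilde f_t$ therefore yields
\begin{equation}\label{eq:closure}
 \sup_{t\le1}\|f_t-\tilde f_t\|_{L^2(\gamma_d)}^2
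 +\int_0^1\|\nabla f_t-\nabla\tilde f_t\|_{L^2(\gamma_d)}^2\dd t
 \longrightarrow0\qquad(d\to\infty).
\end{equation}

For $0<t\le1$, put $x_t=e^{-t}Z_s$, where $\sigma_s^2=e^{2t}-1$ and
$Z_0=X=D+\sigma G$. Then $x_t$ has law $\mathcal Z^{-1}f_t\gamma_d$ and
satisfies $\dot x_t=-\nabla\log f_t(x_t)$. Its endpoints are $x_1=e^{-1}X$
and $x_0=T_\sigma(X)$. Consider the residual
\[
 \mathcal R=\E\int_0^1
 \Bigl|\frac{\mathrm d}{\mathrm dt}H(x_t)-b_t(H(x_t))\Bigr|\dd t
 =\frac1{\mathcal Z}\int_0^1\!\!\int
 \bigl|\nabla H\nabla f_t+f_t\,b_t(H)\bigr|\dd\gamma_d\dd t.
\]
By \eqref{eq:closure} and Cauchy--Schwarz, replacing $f_t$ by $\tilde f_t$
changes this by $o(1)$ as $d\to\infty$. In
$\nabla H\nabla\tilde f_t=\Gamma(\nabla Q_t\psi_n)\circ H$ we may likewise
replace $\Gamma$ by $\Lambda$. What remains is the integral of a continuous
function of $H$ with linear growth, uniformly in $t$. Since $H$ is bounded in
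$L^2$, the central limit theorem gives
\[
 \lim_{d\to\infty}\mathcal Z\mathcal R=\int_0^1\!\!\int
 \bigl|\Lambda\nabla Q_t\psi_n+(Q_t\psi_n)b_t\bigr|\dd\gamma_r\dd t.
\]
By \eqref{eq:linear-field}, the integrand vanishes if $\psi_n$ is replaced by
$\psi$. Using $|\nabla Q_tf|\le Q_t|\nabla f|$, the symmetry of $Q_t$, and
$(Q_t|\cdot|)(z)\le|z|+\sqrt r$, we bound the limit by a constant independent
of $n$ times
\[
 \int\Bigl(|\nabla(\psi-\psi_n)|+(1+|z|)(\psi-\psi_n)\Bigr)\dd\gamma_r.
\]
This tends to zero as $n\to\infty$, because $\psi\gamma_r$ is Gaussian and
$\nabla\log\psi$ is linear. Variation of constants bounds
$\E|H(x_0)-J^{-1}H(x_1)|$ by a constant times $\mathcal R$, independently of
$d$ and $n$. This expectation thus tends to zero as $d\to\infty$ and then
$n\to\infty$.

The law of $(D,x_1)$ is that of a stationary Ornstein--Uhlenbeck pair at
times zero and one, weighted by $\mathcal Z^{-1}\psi_n\circ H$ at time zero.
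For the unweighted pair, the two values of $H$ have covariances $I$ and
cross-covariance $e^{-\Lambda}$. The central limit theorem therefore shows
that $(H(D),H(x_1))$ converges in law to $(S_0,S_1)$ in the same iterated
limit. By \eqref{eq:pair}, $(AH(D),AH(T_\sigma(X)))$ converges in law to
$(\xi,\hat\xi)$. The sets in \eqref{eq:gaussian-permutation} are open, so we
can fix $n$ and $d$ with
\begin{equation}\label{eq:continuous-permutation}
 \Prob\bigl(AH(D)\in\mathcal C_l,\ AH(T_\sigma(X))\in\mathcal C_{\pi(l)}\bigr)
 >\frac{1-\eps}k,\qquad l=1,\dots,k.
\end{equation}

\step{Step 5: A finite training set.}
Approximate the data law weakly by uniform measures on $N$ distinct points of
its compact support. Couple the data variables so that they converge almost
surely, and use the same independent $G$ for all $N$. On bounded intervals of
$s$, the posterior means converge locally uniformly and are uniformly
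Lipschitz in space. The trajectories therefore converge at every fixed $s$.
The bound \eqref{eq:tail} is uniform in $N$, so the endpoints converge in
probability. By openness, \eqref{eq:continuous-permutation} holds for large
$N$. Define $c(y)$ as the first index $l\le k$ that maximizes $(AH(y))_l$.
\end{proof}

\section{Two-site and three-site examples}\label{sec:examples}

Two examples on the line limit how far the constants can be improved. Take
$\sigma=1$ and consider the site $y_i=0$. The flow preserves order and
transports $u_1$ to $\mu$. The basin of this site is therefore the interval
on which
\[
 \mathcal M(g)=\int_{-\infty}^ge^{V_0}\dd\gamma_1
\]
lies between $P/p_i$ and $P/p_i+1$, where $P$ is the total weight of the
negative sites.

\step{Two sites.}
Take sites $0$ and $a>0$, with weights in the ratio $1:e^{a^2/2-ab}$ for a
fixed $b$. Then $e^{V_0(g)}=1+e^{a(g-b)}$. As $a\to\infty$, $\mathcal M(g)$
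tends to $\Phi(g)<1$ for $g<b$ and to infinity for $g>b$. The basin boundary
tends to $b$, and
\[
 \delta_i\to\Phi(-b),\qquad\eta_i\to\Phi(-b),\qquad
 R_*/p_i=\E\bigl[1\wedge e^{a(G-b)}\bigr]\to\Phi(-b).
\]
Since $b$ is arbitrary, the asymptotic factor $2$ in \eqref{eq:return-small}
cannot be replaced by a number below $1$. The flow preserves the weights, so
its two types of error have equal probability and its total error is
$2p_i\delta_i$. For general weights, the upper constant in
\eqref{eq:cover-hart} is thus at least $2$.

\step{Three sites.}
Take sites $-1/a$, $0$, and $a$, with weights in the ratio $1:1:e^{a^2/2}$.
Then
\[
 e^{V_0(g)}=1+e^{-g/a-1/(2a^2)}+e^{ag},
\]
and the basin of the middle site is $\{1<\mathcal M<2\}$. As $a\to\infty$,
$\mathcal M(g)$ tends to $2\Phi(g)<1$ for $g<0$ and to infinity for $g>0$.
The basin shrinks to the origin, while $e^{-V_0}\to\frac12\one_{\{g<0\}}$
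almost everywhere. Hence
\[
 \delta_i\to1,\qquad\eta_i\to\tfrac34.
\]
The best upper constant in \eqref{eq:return} therefore lies in $[4/3,40]$.
This example also shows that the comparison of failure probabilities has no
counterpart for success probabilities. Posterior sampling returns to the
middle site about one time in four, and the flow almost never does.

\section{Conclusions}\label{sec:conclusion}

For restarts from noisy training data, the late-time regime of flow matching
begins as soon as the original point can be identified. From that noise level
on, the exact flow returns to the point and follows the straight contraction
toward it. Both errors are comparable to the error of posterior sampling, with
constants independent of the dimension and of the training set. The mechanism
is the convexity of the negative log-posterior of a single site. For classes
this convexity is lost, and the flow can permute labels that remain almost
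perfectly distinguishable.

The optimal constants are not determined here. In particular, the best factor
for small errors lies between $1$ and $2$. It also remains to find how many
sites a class needs before it can be permuted, and whether the return estimate
survives coarse time discretization.

\end{document}
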